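# A Short Convergence Proof for Damped Inexact Iterative Reweighting in Sparse Inverse Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits DIIR-QUIC, the damped inexact reweighted $\ell_1$ method of Yang, Wei and Yamashita for log-determinant problems with nonconvex regularizers. We give a short, self-contained proof of their convergence theorem. Under the Kurdyka–Łojasiewicz (KŁ) property, the iterates have finite length and converge to a stationary point, and the rate is R-linear when the exponent is $1/2$. The proof needs neither a quantitative analysis of the inner solver nor the theory of partial smoothness. It assumes the KŁ property only for the unperturbed objective, at one cluster point. The same estimates give finite identification by the subproblem solutions. They also give Q-linear convergence of the perturbed objective values, under a growth condition that the usual regularizers satisfy. An example shows that these last two results are false in their original, unqualified form.

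**Keywords—** Precision matrix estimation, Nonconvex regularization, Iterative reweighting, Kurdyka–Łojasiewicz property

## 1 Introduction

The zeros of a Gaussian precision matrix record which pairs of variables are conditionally independent. A common way to estimate them is to penalize the likelihood, and concave penalties shrink large entries less than the $\ell_1$-norm does. This leads to the problem

$$\min_{X\succ0}\ F(X):=f(X)+\rho\sum_{ij}\phi(|X_{ij}|),\qquad f(X):=\operatorname{tr}(SX)-\log\det X. \tag{$\mathcal P$}$$

We absorb $\rho>0$ into $\phi$ and take $\rho=1$. As in [1, Algorithm 1], the input $S$ is positive definite; Remark 3.2 treats singular $S$. The following assumption is in force throughout.

**Assumption 1.1.** *The function $\phi:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, with $\phi(0)=0$. It is differentiable on $(0,\infty)$, and $\phi'$ is Lipschitz on $[\delta,\infty)$ for each $\delta>0$. Moreover, $\phi'(0):=\lim_{t\downarrow0}\phi'(t)\in(0,\infty]$.*

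This is [1, Assumption 1.1] without its condition on $(\phi')^{-1}$. We have written out continuity, which [1] uses as part of that assumption. Examples are $t^p$ with $0<p<1$, SCAD and MCP.

Yang, Wei and Yamashita [1] introduced DIIR-QUIC for $(\mathcal P)$. They derive sufficient decrease from a detailed study of the inner solver QUIC [2], under a hypothesis that keeps the condition numbers of the iterates below $\sqrt2$ [1, Proposition 3.5(i)]. They then verify partial smoothness and prox-regularity, invoke the identification theorem of Hare and Lewis [3], and apply a uniformized KŁ inequality to a perturbed objective.

Several analyses of neighboring methods are relevant. Wang, Zeng and Wang [4, 5] proved sign stability and convergence rates for undamped proximal reweighting with the $\ell_p$ penalty. Their KŁ hypothesis involves the square root of the perturbation as an extra variable. Bai et al. [6] studied damped reweighting with closed-form subproblems. They observed that the subproblem solutions identify the support, while the remaining entries of the iterates decay linearly. Lauga [7] analyzed reweighted QUIC when $\phi'$ is locally Lipschitz up to the origin, which excludes $t^p$.

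Our main result, Theorem 3.8, is [1, Theorem 3.12] under weaker hypotheses. Its proof has three steps.

1. Damping and strong convexity give sufficient decrease for any inner solver that does not increase the subproblem objective.
2. The signs of the subproblem solutions stabilize. Deleting the other entries of the iterates gives a descent sequence for $F$ itself, up to geometric errors.
3. One telescoping inequality gives both finite length and the linear rate.

The inequality in step 1 is standard for relaxed steps; see, for example, [8, Appendix G]. The sign argument in step 2 adapts [4, 6]. Step 3 follows Attouch, Bolte and Svaiter [9], with the known device of adding the remaining errors to the objective [10–12]. A two-case estimate takes the place of a KŁ sum rule such as [12, Proposition 2.1]. Our contribution is the reduction of DIIR-QUIC to these steps. None of the cited convergence results is used in the proofs.

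The results correspond to those of [1] as follows.

| Result in [1] | Here | Status |
|---|---|---|
| Theorem 3.6, subsequential convergence | Theorem 3.3 | Proved in full |
| Theorem 3.9, finite identification | Theorem 3.5 | Proved for the subproblem solutions; false for the damped iterates |
| Theorem 3.11, Q-linear perturbed values | Theorem 3.7 | Proved under a growth condition met by every regularizer listed in [1]; false without it |
| Theorem 3.12, finite length and R-linear rate | Theorem 3.8 | Proved in full |

### 1.1 Notation and preliminaries

All matrices are symmetric and $n\times n$, with the Frobenius inner product and norm. Constants in $O(\cdot)$ do not depend on $k$. The symbol $\partial$ denotes the limiting subdifferential [13, Definition 8.3].

For $X\succ0$, the set $\partial F(X)$ consists of the matrices $\nabla f(X)+U$ with

$$U_{ij}=\phi'(|X_{ij}|)\operatorname{sgn}X_{ij}\ \text{ if }X_{ij}\ne0,\qquad |U_{ij}|\le\phi'(0)\ \text{ if }X_{ij}=0. \tag{1}$$

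Indeed, these are the regular subgradients because $\phi(t)/t\to\phi'(0)$ as $t\downarrow0$, and (1) is preserved under limits. We call $X$ *stationary* if $0\in\partial F(X)$. The *active manifold* at $X^*$ is $\mathcal M(X^*):=\{X\succ0\mid\operatorname{sgn}X=\operatorname{sgn}X^*\}$, with signs taken entrywise.

**Definition 1.2** (KŁ property). A function $G$ has the *KŁ property* at $z^*$ if there are $r,\eta>0$ and a continuous concave function $\varphi$ on $[0,\eta)$, of class $C^1$ on $(0,\eta)$ with $\varphi(0)=0$ and $\varphi'>0$, such that

$$\varphi'\big(G(z)-G(z^*)\big)\operatorname{dist}(0,\partial G(z))\ge1$$

whenever $\|z-z^*\|<r$ and $0<G(z)-G(z^*)<\eta$. The *exponent is $1/2$* if $\varphi(t)$ can be taken to be a multiple of $\sqrt t$.

The perturbed objective is

$$F(X,\mathcal E):=f(X)+\sum_{ij}\phi(|X_{ij}|+\mathcal E_{ij})$$

for $X\succ0$ and $\mathcal E_{ij}\ge0$, and $+\infty$ elsewhere.

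**Remark 1.3.** In [1], the KŁ property is assumed for $F(X,\mathcal E)$. Since $F(\cdot,\mathcal E)\ge F(\cdot,0)=F$, each $V\in\partial F(X)$ gives a regular subgradient $(V,0)$ of the perturbed objective at $(X,0)$. Hence the KŁ property at $(X^*,0)$ implies that of $F$ at $X^*$, with the same $\varphi$. We assume only the latter.

## 2 The DIIR-QUIC Algorithm

Fix $\alpha,\mu\in(0,1)$, a matrix $X^0\succ0$, and a matrix $\mathcal E^0$ with positive entries. Put $\theta:=1-\alpha+\alpha\mu$, so that $1-\alpha<\theta<1$. Iteration $k$ forms

$$W^k_{ij}:=\phi'(|X^k_{ij}|+\mathcal E^k_{ij}),\qquad Q_k(Y):=f(Y)+\sum_{ij}W^k_{ij}|Y_{ij}|.$$

It computes an approximate minimizer $Y^k\succ0$ of $Q_k$ and sets

$$X^{k+1}=(1-\alpha)X^k+\alpha Y^k,\qquad \mathcal E^{k+1}=\theta\mathcal E^k.$$

Like the theorems of [1], ours concern an infinite sequence generated in this way. We write

$$d_k:=\|X^k-Y^k\|,\qquad F_k:=F(X^k,\mathcal E^k).$$

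### 2.1 Properties of the subproblem solution

We use only two facts about $Y^k$. The first is the stopping rule of [1], namely $\operatorname{dist}(0,\partial Q_k(Y^k))\le\tilde\beta_kd_k$ with $\tilde\beta_k\le1$. It provides a matrix $U^k$ with

$$U^k_{ij}\in W^k_{ij}\,\partial|Y^k_{ij}|,\qquad \|\nabla f(Y^k)+U^k\|\le d_k. \tag{2}$$

The second is monotonicity:

$$Q_k(Y^k)\le Q_k(X^k). \tag{3}$$

To see (3), recall that the inner solver starts at $X^k$. At an inner iterate $Z$, it finds a direction $D$ by coordinate minimization, starting from $0$, of

$$J(D)=\langle\nabla f(Z),D\rangle+\tfrac12\nabla^2f(Z)[D,D]+\sum_{ij}W^k_{ij}|Z_{ij}+D_{ij}|.$$

Thus $J(D)\le J(0)$. The Armijo test bounds the change in $Q_k$ by a positive multiple of $J(D)-J(0)-\frac12\nabla^2f(Z)[D,D]$, which is nonpositive.

Any solver satisfying (2) and (3), including an exact one, may replace QUIC below.

## 3 Convergence

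### 3.1 Basic properties of the damped step

We first show that damping turns (3) into sufficient decrease.

**Proposition 3.1** (Sufficient decrease). *The sequence $\{X^k\}$ lies in a compact set of positive definite matrices, and there is $c>0$ such that*

$$Q_k(X^k)-Q_k(X^{k+1})\ge c\,d_k^2, \tag{4}$$

$$F_k-F_{k+1}\ge c\,d_k^2+(1-\theta)\langle W^k,\mathcal E^k\rangle. \tag{5}$$

*Consequently, $F_k$ decreases to a finite limit $\xi$, while $d_k\to0$ and $\langle W^k,\mathcal E^k\rangle\to0$.*

*Proof.* Concavity of $\phi$ gives

$$\phi(|X^{k+1}_{ij}|+\mathcal E^{k+1}_{ij})-\phi(|X^k_{ij}|+\mathcal E^k_{ij})\le W^k_{ij}\big(|X^{k+1}_{ij}|-|X^k_{ij}|\big)-(1-\theta)W^k_{ij}\mathcal E^k_{ij}. \tag{6}$$

Summing over $(i,j)$ yields

$$F_k-F_{k+1}\ge Q_k(X^k)-Q_k(X^{k+1})+(1-\theta)\langle W^k,\mathcal E^k\rangle. \tag{7}$$

The right side is nonnegative by (3) and convexity of $Q_k$, so $f(X^k)\le F_k\le F_0$. The sublevel sets of $f$ are compact in the positive definite cone, because $f(X)\ge\sum_i\big(\lambda_{\min}(S)\lambda_i(X)-\log\lambda_i(X)\big)$.

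Since $\alpha Y^k\preceq X^{k+1}$, all $X^k$ and $Y^k$ lie in a convex set $\{0\prec X\preceq uI\}$. There $\nabla^2f(X)=X^{-1}\otimes X^{-1}\succeq u^{-2}I$, so

$$Q_k(X^{k+1})\le(1-\alpha)Q_k(X^k)+\alpha Q_k(Y^k)-\frac{\alpha(1-\alpha)}{2u^2}\,d_k^2.$$

With (3), this proves (4), and (7) then gives (5). The limits follow because $F_k\ge\min f$. □

**Remark 3.2.** Definiteness of $S$ serves only to bound $\{X^k\}$. For $S\succeq0$, all our theorems hold for every bounded run, since $f(X^k)\le F_0$ keeps such a run away from singular matrices.

### 3.2 Global convergence properties

Let $\Omega$ be the set of cluster points of $\{X^k\}$.

**Theorem 3.3** (Subsequential convergence). *We have $\mathcal E^k\to0$, and the following hold.*

*(i) The set $\Omega$ is nonempty, compact and connected, and $\operatorname{dist}(X^k,\Omega)\to0$.*

*(ii) Every point of $\Omega$ is stationary.*

*(iii) $F(X^k)\to\xi$, and $F=\xi$ on $\Omega$.*

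*Proof.* Clearly $\mathcal E^k=\theta^k\mathcal E^0\to0$.

(i) Boundedness gives everything except connectedness. If $\Omega$ split into two disjoint nonempty compact sets, the sequence would jump infinitely often between separated neighborhoods of them. This contradicts $\|X^{k+1}-X^k\|=\alpha d_k\to0$.

(ii) Along any subsequence with $X^k\to X^*$, (2) and $d_k\to0$ give

$$Y^k\to X^*,\qquad U^k\to-\nabla f(X^*),\qquad W^k_{ij}\to\phi'(|X^*_{ij}|). \tag{8}$$

Passing to the limit in $U^k_{ij}\in W^k_{ij}\partial|Y^k_{ij}|$ shows that $U=-\nabla f(X^*)$ satisfies (1) at $X^*$.

(iii) Subadditivity of $\phi$ gives $0\le F_k-F(X^k)\le\sum_{ij}\phi(\mathcal E^k_{ij})\to0$, and $F$ is continuous. □

The next condition says that $0$ is in the relative interior of $\partial F(X^*)$. It is required at all stationary points in [1, Assumption 3.7(i)], and it is automatic when $\phi'(0)=\infty$. We impose it for the rest of Section 3.

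**Assumption 3.4** (Nondegeneracy). *If $X^*\in\Omega$ and $X^*_{ij}=0$, then $|\nabla_{ij}f(X^*)|<\phi'(0)$.*

**Theorem 3.5** (Finite identification). *There is $\tau>0$ such that every nonzero entry of every $Y^k$ has modulus at least $\tau$. For all large $k$, we have $Y^k\in\mathcal M(X^*)$ for every $X^*\in\Omega$.*

*Proof.* Suppose no such $\tau$ exists. Then, for some $(i,j)$ and along some subsequence, $0\ne Y^k_{ij}\to0$ and $X^k\to X^*\in\Omega$. Here $|U^k_{ij}|=W^k_{ij}$. So (8) gives $X^*_{ij}=0$ and $|\nabla_{ij}f(X^*)|=\phi'(0)$, contrary to Assumption 3.4.

Eventually $\|Y^{k+1}-Y^k\|\le d_{k+1}+d_k<\tau$, so $\operatorname{sgn}Y^k$ becomes constant. The bound $\tau$ passes this sign pattern to every cluster point. □

Let $\mathcal I$ be the common support of the points of $\Omega$, and let $\mathcal Z$ be its complement. Define $P^k$ by setting the entries of $X^k$ in $\mathcal Z$ to zero, and put

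$$a_k:=F(P^k)-\xi,\qquad T_k:=\sum_{(i,j)\in\mathcal Z}\phi(|X^k_{ij}|+\mathcal E^k_{ij}),\qquad q:=\max\Big\{\theta,\frac{1-\alpha}{\theta}\Big\}<1.$$

The weights on $\mathcal Z$ may be unbounded. The next lemma handles them by using that the entries of $X^k$ in $\mathcal Z$ decay faster than the perturbation.

**Lemma 3.6** (Descent on the active manifold). *We have $\|P^k-X^k\|=O(\theta^k)$, $a_k\to0$, and*

$$F_k-\xi=a_k+T_k+O(\theta^k). \tag{9}$$

*Moreover, there is $C>0$ such that, for all large $k$,*

$$a_k-a_{k+1}\ge c\,d_k^2-Cq^k,\qquad \operatorname{dist}(0,\partial F(P^k))\le C(d_k+\theta^k). \tag{10}$$

*Proof.* Let $k$ be large. On $\mathcal Z$ we have $Y^k_{ij}=0$, so $X^{k+1}_{ij}=(1-\alpha)X^k_{ij}$. Therefore

$$|X^k_{ij}|=O(q^k)\,\mathcal E^k_{ij},\qquad(i,j)\in\mathcal Z. \tag{11}$$

In particular, $\|P^k-X^k\|=O(\theta^k)$ and $T_k\to0$.

It follows that $X^k$, $Y^k$ and $P^k$ lie in one compact convex set of positive definite matrices, where $f$ and $\nabla f$ are Lipschitz. Their entries in $\mathcal I$ have matching signs and moduli in $[\tau/2,\infty)$, where $\phi$ and $\phi'$ are Lipschitz. This gives (9), and hence $a_k\to0$.

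Now sum (6) over $\mathcal I$ only and add $f(X^{k+1})-f(X^k)$:

$$(F_{k+1}-T_{k+1})-(F_k-T_k)\le Q_k(X^{k+1})-Q_k(X^k)+\sum_{(i,j)\in\mathcal Z}W^k_{ij}|X^k_{ij}|.$$

By (11) and Proposition 3.1, the last sum is $O(q^k)\langle W^k,\mathcal E^k\rangle=O(q^k)$. Together with (4) and (9), this proves the first inequality in (10).

For the second, let $\widetilde U_{ij}=\phi'(|X^k_{ij}|)\operatorname{sgn}X^k_{ij}$ on $\mathcal I$ and $\widetilde U_{ij}=U^k_{ij}$ on $\mathcal Z$. Since $|U^k_{ij}|\le W^k_{ij}\le\phi'(0)$, formula (1) gives $\nabla f(P^k)+\widetilde U\in\partial F(P^k)$. The Lipschitz bounds give

$$\|\widetilde U-U^k\|=O(\theta^k),\qquad\|\nabla f(P^k)-\nabla f(Y^k)\|=O(d_k+\theta^k).$$

Combining these with (2) finishes the proof. □

### 3.3 Analysis under the KŁ property

We treat the perturbed values first and the iterates second. The two proofs are independent. For the values we use the growth condition

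$$\phi(t)=O\big(t\phi'(t)\big)\quad\text{as }t\downarrow0. \tag{G}$$

It holds whenever $\phi'(0)<\infty$, and also for $t^p$. It therefore holds for every regularizer in [1, Table 3].

**Theorem 3.7** (Q-linear convergence of the perturbed values). *Let $X^k\to X^*$, and let $F$ have the KŁ property at $X^*$ with exponent $1/2$. As in [1, Assumption 3.7(ii)], let $\phi'$ be differentiable at each nonzero $|X^*_{ij}|$. If (G) holds or $X^*$ has no zero entry, then $F(X^k,\mathcal E^k)\to F(X^*)$ Q-linearly.*

*Proof.* It suffices to show that

$$F_k-\xi=O\big(d_k^2+\langle W^k,\mathcal E^k\rangle\big). \tag{12}$$

Indeed, (5) then gives $F_k-\xi\le N(F_k-F_{k+1})$ for some $N>1$ and all large $k$. This is $F_{k+1}-\xi\le(1-1/N)(F_k-\xi)$.

Suppose first that $\phi'(|X^*_{ij}|)>0$ for some $(i,j)$. Then $\theta^k=O(\langle W^k,\mathcal E^k\rangle)$ by (8). The KŁ inequality at $P^k$ and (10) give $\max\{a_k,0\}=O(d_k^2+\theta^k)$. Either $\mathcal Z$ is empty, or (G) and (11) give $T_k=O(\langle W^k,\mathcal E^k\rangle)$. Now (12) follows from (9).

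Otherwise $X^*$ has no zero entry, $\nabla f(X^*)=0$, and every $|X^*_{ij}|$ maximizes $\phi$. With $e_k:=\|X^k-X^*\|$, we obtain

$$F_k-\xi\le f(X^k)-f(X^*)=O(e_k^2).$$

Since $\phi'\ge0$ is differentiable at its zero $|X^*_{ij}|$, we have $W^k_{ij}\le\phi'(|X^k_{ij}|)=o(e_k)$. Strong convexity and (2) give

$$e_k\le d_k+u^2\|\nabla f(Y^k)\|\le(1+u^2)d_k+o(e_k).$$

Thus $e_k=O(d_k)$, and (12) holds again. □

We now prove the main theorem. It uses neither (G) nor differentiability of $\phi'$. By Remark 1.3, it contains [1, Theorem 3.12].

**Theorem 3.8** (Convergence of the iterates). *Let Assumptions 1.1 and 3.4 hold, and let $F$ have the KŁ property at some $X^*\in\Omega$.*

*(i) We have $\sum_k\|X^{k+1}-X^k\|<\infty$, and $X^k$ converges to the stationary point $X^*$.*

*(ii) If the exponent at $X^*$ is $1/2$, then the convergence is R-linear.*

*Proof.* (i) Put

$$A:=\frac{C+1}{1-q},\qquad v_k:=a_k+Aq^k,\qquad s_k:=(c\,d_k^2+q^k)^{1/2}.$$

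By (10) and $\theta\le q$, there is $B\ge\sqrt{2A}$ such that, for all large $k$,

$$v_k-v_{k+1}\ge s_k^2>0,\qquad\operatorname{dist}(0,\partial F(P^k))\le Bs_k.$$

Since $v_k\to0$, it follows that $v_k>0$ for large $k$.

Take $r,\eta,\varphi$ from Definition 1.2, and define the concave function

$$\psi(t):=2\varphi(t/2)+2\sqrt t,\qquad\psi'(t)=\varphi'(t/2)+t^{-1/2}.$$

We claim that every large $k$ with $\|X^k-X^*\|<r/2$ satisfies

$$\psi'(v_k)\ge\frac1{Bs_k}. \tag{13}$$

If $a_k\ge v_k/2$, the KŁ inequality applies at $P^k$ and gives $\varphi'(v_k/2)\ge\varphi'(a_k)\ge1/(Bs_k)$. If $a_k<v_k/2$, then $v_k<2Aq^k\le B^2s_k^2$, so $v_k^{-1/2}\ge1/(Bs_k)$. This proves (13).

For these $k$, concavity gives $\psi(v_k)-\psi(v_{k+1})\ge\psi'(v_k)s_k^2\ge s_k/B$. With $M:=B/\sqrt c$, we get

$$\|X^{k+1}-X^k\|\le d_k\le M\big(\psi(v_k)-\psi(v_{k+1})\big). \tag{14}$$

Because $X^*$ is a cluster point, there is an arbitrarily large $m$ with $\|X^m-X^*\|+M\psi(v_m)<r/2$. Summing (14) shows inductively that $\|X^k-X^*\|<r/2$ for all $k\ge m$. Hence

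$$\sum_{j\ge k}\|X^{j+1}-X^j\|\le M\psi(v_k),\qquad k\ge m. \tag{15}$$

So $X^k$ converges. Its limit is $X^*$, which is stationary by Theorem 3.3.

(ii) Now $\psi(t)$ is a multiple of $\sqrt t$, so (13) gives $v_k=O(s_k^2)=O(v_k-v_{k+1})$. Thus $v_k$ decays geometrically, and (15) gives $\|X^k-X^*\|=O(\sqrt{v_k})$. □

## 4 A Two-Dimensional Example

This section explains why Theorems 3.5 and 3.7 differ from their counterparts in [1]. It is not needed for the proofs above. Take

$$n=2,\qquad S=I,\qquad\phi(t)=\frac1{\log(e^2+1/t)}\quad(t>0),\qquad\phi(0)=0.$$

The following proposition is proved in Appendix A.1.

**Proposition 4.1.** *For these data, the following hold for any solver satisfying (2) and (3).*

*(i) Assumptions 1.1 and 3.7 of [1] are satisfied, and $F(X,\mathcal E)$ has the KŁ property with exponent $1/2$ throughout its domain. Every run converges to the unique stationary point $X^*$, which is diagonal.*

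*(ii) For some starting points, $X^k\notin\mathcal M(X^*)$ for all $k$.*

*(iii) Every run satisfies $\liminf_k k\,\big(F_k-F(X^*)\big)>0$.*

Part (ii) contradicts [1, Theorem 3.9]. The proof there replaces $\partial|Y^k_{ij}|$ by $\partial|X^k_{ij}|$ in its inclusion (32), which is not valid when $Y^k_{ij}=0\ne X^k_{ij}$. Part (iii) contradicts [1, Theorem 3.11], so (G) cannot be omitted.

**Remark 4.2.** One might instead read the KŁ hypothesis of [1, Theorem 3.11] with subgradients in $X$ only. That hypothesis fails at every nondegenerate $X^*$ with a zero entry. At $X=X^*$ and $\mathcal E_{ij}=t\downarrow0$, the gap in value is at least $\phi(t)$, while the squared distance from $0$ to the subdifferential is $O(t^2)$. If $X^*$ has no zero entry, letting $\mathcal E\downarrow0$ gives the KŁ property of $F$. Under this reading, Theorem 3.7 therefore contains [1, Theorem 3.11] in full.

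## 5 Conclusion

The convergence of DIIR-QUIC depends on the inner solver only through monotonicity and the stopping rule. Damping supplies sufficient decrease, and deleting the vanishing entries reduces the analysis to one KŁ estimate for the original objective. Finite length and the R-linear rate hold for the whole class of regularizers. Finite identification holds for the subproblem solutions, and the rate of the perturbed values also depends on the growth of $\phi$ at the origin.

## A Auxiliary proofs

### A.1 Proof of Proposition 4.1

(i) Write $L=\log(e^2+1/t)>2$. Then $\phi'=1/g$, where $g=L^2t(e^2t+1)$, and

$$0<g'=L^2(2e^2t+1)-2L\le L^2(e^2t+1)^2.$$

Hence $\phi'>0$, $\phi'(0)=\infty$ and $0<-\phi''(t)\le1/(4t^2)$. Since $\phi$ is smooth on $(0,\infty)$, both assumptions of [1] hold.

The function $h(x):=x-\log x+\phi(x)$ tends to $\infty$ at both ends of $(0,\infty)$ and satisfies $h''(x)\ge3/(4x^2)$. Its only critical point is therefore its minimizer $x^*$. The derivative

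$$\nabla_{12}f(X)=X_{12}/\det X \tag{16}$$

has the sign of $X_{12}$, so stationary points are diagonal. Thus $X^*=x^*I$ is the only one, and every run converges to it by Theorem 3.3.

For the KŁ property, fix a point $\bar z$ in the domain of the perturbed objective. We show that nearby points $z=(X,\mathcal E)$ of the domain satisfy

$$F(z)-F(\bar z)\le\kappa\operatorname{dist}(0,\partial F(z))^2 \tag{17}$$

for some constant $\kappa$. Let $\mathcal N$ be the closed set on which $X_{12}=0$ and $\mathcal E=0$.

If $z\notin\mathcal N$, then some $\mathcal E_{ij}>0$, or $X_{ij}\ne0$ for $(i,j)=(1,2)$. The corresponding entry of every subgradient has modulus at least $\phi'(|X_{ij}|+\mathcal E_{ij})$, by (16) in the second case. This is bounded away from zero near $\bar z$, so (17) holds.

If $z\in\mathcal N$, we may assume $\bar z\in\mathcal N$ by shrinking the neighborhood. On $\mathcal N$ the objective is $h(X_{11})+h(X_{22})$, and every subgradient has the entries $h'(X_{11})$ and $h'(X_{22})$. Local strong convexity of $h$ gives (17).

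(ii) Let $X^0_{11}=X^0_{22}=1$, and let $X^0_{12}$ and all $\mathcal E^0_{ij}$ equal $\varepsilon\in(0,1/2]$. Then $F_0$ is bounded independently of $\varepsilon$. By the proof of Proposition 3.1, $d_k\le D$ for some $D$ independent of $k$ and $\varepsilon$. Choose $\varepsilon$ with $\phi'(2\varepsilon)>D$.

If $|X^k_{12}|\le\varepsilon$ and $Y^k_{12}\ne0$, then (16) gives

$$|\nabla_{12}f(Y^k)+U^k_{12}|\ge W^k_{12}\ge\phi'(2\varepsilon)>d_k,$$

contrary to (2). By induction, $Y^k_{12}=0$ and $X^k_{12}=(1-\alpha)^k\varepsilon\ne0$ for all $k$.

(iii) Since $\det X\le X_{11}X_{22}$ and $F(X^*)=2h(x^*)$, we have

$$F_k-F(X^*)\ge2\phi(\theta^k\mathcal E^0_{12})\sim\frac{2}{k\log(1/\theta)}.\qquad\square$$
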